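\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
{\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title{GENERALIZED MINKOWSKI SETS AND MOTZKIN DECOMPOSABLE SETS: SUMS AND TOTAL NORMAL CONES}
\author{Claude}
\date{Autonomous unpublished manuscript}
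\maketitle

\begin{abstract}
\noindent We settle two questions on closed convex subsets of $\R^n$. First, the sum of two generalized Minkowski sets is shown to be generalized Minkowski in almost every relative position, apart from one exceptional case. Consequently, the transversality hypothesis in the structure theorem of Mart\'{\i}nez-Legaz and Pintea can be dropped for almost every subspace that is not a hyperplane. Second, we characterize the total normal cones of closed convex sets and those of generalized Minkowski sets, together with their epigraphic versions. We also determine when this cone forces Motzkin decomposability, thereby correcting an earlier criterion.
\end{abstract}

\section{Introduction}

Minkowski's theorem recovers a compact convex subset of $\R^n$ from its extreme points, and Klee \cite{Kl} showed that a line-free closed convex set needs, in addition, only its extreme half-lines. Mart\'{\i}nez-Legaz and Pintea named the closed convex sets for which the extreme points suffice \emph{Minkowski sets} \cite{MP1} (see Soltan \cite{So} for nonclosed sets), and those which are the convex hull of their minimal faces \emph{generalized Minkowski sets} \cite{MP}. Their structure theorem \cite[Theorems 17 and 19]{MP} says that the latter are the sums $C_0+L$ of a Minkowski set and a subspace meeting $\aff C_0-\aff C_0$ only at the origin. A parabola and a line in the plane show that some hypothesis on $L$ is needed, but this one allows only $L=\{0\}$ when $C_0$ has interior points. We prove that almost every subspace of any dimension other than $n-1$ will do. More generally, we determine the pairs of generalized Minkowski sets whose sum is generalized Minkowski in almost every relative position. Sufficient conditions for addition to preserve two related properties, Motzkin decomposability and the Pareto bordered property, were given by Moldovan and Pintea \cite{MoP}.

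The other theme of \cite{MP} is the total normal cone, that is, the range of the normal cone mapping. Wu \cite{Wu} proved that it has a convex closure but need not be convex. The open and closed cases were studied in \cite{MP2}, and Hoisington \cite{Ho} recently described the closed sets that occur as spherical images. The parallel problem for subdifferentials was studied by Moffat, Moursi and Wang \cite{MMW}, who realized several classes of nearly convex sets. We prove that the total normal cones are exactly the nearly convex $F_\sigma$ cones. Such a cone comes from a generalized Minkowski set exactly when the relative boundary points that it contains lie on countably many d.c.\ surfaces of codimension two.

Section 2 characterizes total normal cones by a construction which is used again in all later sections. Section 3 deals with Motzkin decomposable sets, for which earlier characterizations can be found in \cite{GGMT,GMT}. The criterion in \cite[Proposition 13]{MP} turns out to fail from dimension three on; we find its exact range of validity and a replacement. Section 4 contains the two main results, Theorems \ref{sums} and \ref{gMcones}, whose proofs use theorems of Zalgaller and Zaj\'{\i}\v{c}ek. In the last section, the sufficient condition of \cite[Theorem 24]{MP} on Pareto like sets is strengthened to an equivalence. Statements of \cite{MP} are numbered as in its arXiv version.

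\section{Definitions and preliminary results}

We write $\B$ for the closed unit ball and $S^0$ for the polar cone of $S$. Cones contain the origin but need not be convex. A nonempty closed convex set $C\subseteq\R^n$ has recession cone $0^+C$, lineality $\lin C$, support function $\sigma_C$ and normal cone mapping $N_C$, which is empty-valued outside $C$. Its \emph{total normal cone} $N_C(\R^n)$ consists of those $u$ for which the face
\[
F_C(u):=\{x\in C:\langle u,x\rangle=\sigma_C(u)\}=\partial\sigma_C(u)
\]
is nonempty. The set $C$ is \emph{Motzkin decomposable} if $C=C_0+0^+C$ for some compact convex set $C_0$. In that case $\ext C\subseteq C_0$ is bounded. A l.s.c.\ proper convex function is called Motzkin decomposable, or generalized Minkowski, if its epigraph is.

The cone $P:=(0^+C)^0$ spans $(\lin C)^\perp$. By \cite[Corollary 14.2.1 and Theorem 23.4]{R70},
\begin{equation}\label{sandwich}
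\ri P\subseteq N_C(\R^n)\subseteq P.
\end{equation}
For $u\in P$, the supporting hyperplane theorem gives
\begin{equation}\label{bdP}
u\in\rbd P\iff\langle u,k\rangle=0\text{ for some }k\in0^+C\setminus\lin C.
\end{equation}
Since $N_C$ has a closed graph, the images and preimages of compact sets under $N_C$ are closed.

\begin{remark}\label{slice}
Let $V:=(\lin C)^\perp$. The slice $C\cap V$ is line-free, and the faces of $C$ are the sums of its faces with $V^\perp$. The cone $N_C(x)$ is the normal cone to the slice, taken in $V$, at the projection of $x$. Moreover, $C$ is Motzkin decomposable if and only if the slice is, and $C$ is generalized Minkowski if and only if the slice is Minkowski \cite[Theorem 17]{MP}. As $V=\spn N_C(\R^n)$, in studying the sets with a given total normal cone we may assume that this cone spans the space, so that the sets are line-free.
\end{remark}

\begin{remark}\label{klee}
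A \emph{half-flat} is a set $x+L+\R_+k$, where $L$ is a subspace and $k\notin L$. By Klee's theorem (see \cite[Theorems 18.3 and 18.5]{R70}), a nonempty closed convex set is Minkowski if and only if it is line-free and none of its faces is a half-line. By Remark \ref{slice}, it is generalized Minkowski if and only if none of its faces is a half-flat. Both properties therefore pass to nonempty faces.
\end{remark}

\begin{remark}\label{proj}
Let $L$ be a subspace with $L\cap0^+C=\lin C$, and let $\pi$ be the orthogonal projection onto $L^\perp$. By \cite[Theorem 9.1]{R70}, $\pi C$ is closed and $0^+(\pi C)=\pi(0^+C)$. It is line-free: if $k,k'\in0^+C$ and $\pi(k+k')=0$, then $k+k'\in\lin C$, whence $k\in\lin C\subseteq L$. Thus $C+L=\pi C+L$ is generalized Minkowski if and only if no face of $\pi C$ is a half-line. If $\dim L^\perp\geq2$, a one-dimensional face of $\pi C$ misses the interior of $\pi C$ in $L^\perp$, so it lies in $F_{\pi C}(u)=\pi F_C(u)$ for some unit vector $u\in L^\perp$.
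\end{remark}

\begin{definition}
A set $G$ is \emph{nearly convex} if $\cl G$ is convex and $\ri\cl G\subseteq G$. Its \emph{boundary part} is then $G^b:=G\cap\rbd\cl G$.
\end{definition}

\begin{theorem}\label{cones}
A cone $G\subseteq\R^n$ is the total normal cone of a nonempty closed convex set if and only if it is a nearly convex $F_\sigma$ set.
\end{theorem}

\begin{corollary}\label{ranges}
For a nonempty set $R\subseteq\R^n$, the following are equivalent:
\begin{enumerate}
\item $R$ is a nearly convex $F_\sigma$ set.
\item $R=\partial f(\R^n)$ for some l.s.c.\ proper convex function $f$.
\item $R$ is the range of a maximal monotone operator on $\R^n$.
\end{enumerate}
The same holds with domains of the operators in place of their ranges.
\end{corollary}

\begin{proof}
[1 $\Rightarrow$ 2] The cone $G:=\R_+(R\times\{-1\})$ is $F_\sigma$, and it is nearly convex by \cite[Corollary 6.8.1]{R70}. Let $C$ have total normal cone $G$. Then $0^+C=G^0$ contains $(0,1)$ but not $(0,-1)$, so $C=\epi f$ with $f$ l.s.c., proper and convex. Finally, $u\in\partial f(\R^n)$ if and only if $(u,-1)\in G$.

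The implication 2 $\Rightarrow$ 3 is classical. For 3 $\Rightarrow$ 1, the range is nearly convex by Minty's theorem \cite[Theorem 12.41]{RW}, and it is $F_\sigma$ as a projection of a closed graph. For domains, pass to inverse operators and conjugate functions.
\end{proof}

Two lemmas prepare the proof of Theorem \ref{cones}. The first is a standard compactness argument.

\begin{lemma}\label{closed}
Let $D\subseteq\R^n$ be a line-free closed convex set, $K:=0^+D$, and $Z\subseteq D$ a nonempty closed set. Then $C:=\conv Z+K$ is closed, $0^+C=K$ and $\ext C\subseteq Z$. A vector $u\in K^0$ belongs to $N_C(\R^n)$ if and only if $\langle u,\cdot\rangle$ attains its supremum on $Z$.
\end{lemma}

\begin{proof}
Choose $w$ with $-w+\B\subseteq\inte K^0$, and let $\beta$ be the maximum of $\sigma_D$ on this ball. Then $\|x\|\leq\langle w,x\rangle+\beta$ on $D$ and $\|k\|\leq\langle w,k\rangle$ on $K$. Let $x_r\in C$ converge to $x$. By Carath\'eodory's theorem, $x_r=\sum_{i=0}^n\lambda_{ir}z_{ir}+k_r$, with convex coefficients $\lambda_{ir}$, $z_{ir}\in Z$ and $k_r\in K$. Since
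\[
\sum_i\lambda_{ir}\|z_{ir}\|+\|k_r\|\leq\langle w,x_r\rangle+\beta,
\]
we may assume that $\lambda_{ir}\to\lambda_i$, $\lambda_{ir}z_{ir}\to y_i$ and $k_r\to k\in K$. If $\lambda_i>0$, then $y_i\in\lambda_iZ$. Otherwise $y_i\in K$ by \cite[Theorem 8.2]{R70}. Hence $x\in C$.

The equality $0^+C=K$ follows from $C+K=C\subseteq D$. A point $y+k$ with $y\in\conv Z$ and $0\neq k\in K$ is the midpoint of $y$ and $y+2k$, so the extreme points of $C$ lie in $\conv Z$, and hence in $Z$. Finally, for $u\in K^0$, each value of $\langle u,\cdot\rangle$ on $C$ is at most one of its values on $Z$.
\end{proof}

We now describe the construction. Let $G$ be a nearly convex $F_\sigma$ cone spanning $\R^n$, with $P:=\cl G\neq\R^n$. Then $K:=P^0$ is line-free and different from $\{0\}$. Choose:
\begin{itemize}
\item compact, possibly empty, sets $E_1\subseteq E_2\subseteq\cdots$ with union $E:=G^b\cap S^{n-1}$;
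\item a number $m\in\{0,2\}$ with $m\leq n$, and a nonempty compact convex set $Q$ such that $\dim F_Q(u)\geq m$ for all $u\in E$.
\end{itemize}
Put $D:=Q+\B+K$. Let $W_j$ be the set of centres of the closed $m$-dimensional balls of radius $1/j$ contained in $D$; thus $W_j=D$ if $m=0$. Define
\begin{gather*}
I_j:=\{x:x+j^{-1}\B\subseteq D\},\qquad J_j:=W_j\cap\bigcup_{u\in E_j}F_D(u),\\
Z_j:=\{x\in I_j\cup J_j:\|x\|\geq j\},\qquad Z:=\bigcup_{j\geq1}Z_j.
\end{gather*}
The faces $F_D(u)$, $u\in P\cap S^{n-1}$, are pairwise disjoint. Indeed, any $x\in D$ lies in some ball $y+\B\subseteq D$, and $x\in F_D(u)$ forces $u=x-y$. These faces also miss the sets $I_j\subseteq\inte D$. Therefore, for $u\in P\cap S^{n-1}$,
\begin{equation}\label{meet}
Z_j\cap F_D(u)\neq\emptyset\ \Longrightarrow\ u\in E_j.
\end{equation}

\begin{lemma}\label{construction}
Let $Y$ be a finite, possibly empty, subset of $\bigcup_{u\in E}F_D(u)$. Then $C:=\conv(Y\cup Z)+K$ is closed, $\ext C\subseteq Y\cup Z$, $N_C(\R^n)=G$, and $F_C(u)=C\cap F_D(u)$ for $u\in E$. If $m=2$ and $Y=\emptyset$, then $C$ is a Minkowski set.
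\end{lemma}

\begin{proof}
The sets $I_j$ and $N_D^{-1}(E_j)$ are closed, and so is $W_j$, by compactness of the Grassmannian. A bounded set meets only finitely many $Z_j$, so $Z$ is closed. It is nonempty because $I_1\supseteq Q+K$ is unbounded. Thus Lemma \ref{closed} applies to $Y\cup Z$. By (\ref{sandwich}), in order to identify $N_C(\R^n)$ we need only examine the unit vectors $u\in\bd P$.

For such a vector take $q\in F_Q(u)$ and, by (\ref{bdP}), $0\neq k\in K\cap u^\perp$. For each $j$, the point $q+(1-1/j)u+tk$ belongs to $Z_j$ when $t$ is large. Hence
\[
\sigma_C(u)=\langle u,q\rangle+1=\sigma_D(u).
\]
It follows that $F_C(u)=C\cap F_D(u)$, and that $u\in N_C(\R^n)$ if and only if $Y\cup Z$ meets $F_D(u)$. If $u\notin E$ it does not, by (\ref{meet}) and the disjointness of the faces. If $u\in E$, then $F_D(u)\supseteq F_Q(u)+u$ contains an $m$-dimensional ball. Its centre $x$ lies in some $J_j$, and $x+tk\in Z_j\cap F_D(u)$ for large $t$. This proves $N_C(\R^n)=G$.

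Let now $m=2$ and $Y=\emptyset$, and suppose that a half-line $z+\R_+k$ is a face of $C$. Then $0\neq k\in K$, and $z$ is an extreme point, so $z\in Z_j$ for some $j$.

If $z+k\in\inte D$, then $z+k\in I_i$ for some $i$, and $z+tk+(2i)^{-1}\B\subseteq Z_{2i}$ for large $t$.

Otherwise $z+k\in F_D(u)$ for a unit vector $u\in P$. Since $z\in D$ and $\langle u,k\rangle\leq0$, we get $\langle u,k\rangle=0$ and $z\in F_D(u)$. Hence $z\in J_j$ and $u\in E_j$. Let $z+\Delta\subseteq D$ be a two-dimensional ball with centre $z$ and radius $1/j$. It lies in the face $F_D(u)$, and so does $z+tk+\Delta$ for $t\geq0$. Consequently $z+tk+\frac12\Delta$ is contained in $J_{2j}$, and in $Z_{2j}$ for large $t$.

In both cases the half-line contains the centre of a two-dimensional ball lying in $C$. Being a face, it must contain the whole ball, which is absurd. Remark \ref{klee} completes the proof.
\end{proof}

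\begin{proof}[Proof of Theorem \ref{cones}]
Necessity follows from (\ref{sandwich}) and $N_C(\R^n)=\bigcup_jN_C(j\B)$. For sufficiency we may assume that $G$ spans $\R^n$. If $\cl G=\R^n$, then $G=\R^n$ and we take $C=\{0\}$. Otherwise we apply Lemma \ref{construction} with $m=0$, $Q=\{0\}$ and $Y=\emptyset$.
\end{proof}

\section{Closed total normal cones and Motzkin decomposable sets}

According to \cite[Proposition 13]{MP}, $C$ is Motzkin decomposable if and only if $N_C(\R^n)=(0^+C)^0$, that is, if and only if $N_C(\R^n)$ is closed. This section shows that the condition is not sufficient, supplies the missing hypothesis, and lists the cones for which no extra hypothesis is needed.

\begin{remark}
Let $Z:=\{(\cos t,\sin t,1/t):0<t\leq2\pi\}$, a closed subset of a solid half-cylinder with recession cone $K:=\R_+(0,0,1)$. Every $u\in K^0$ attains its supremum on $Z$: by coercivity if $u_3<0$, and because $Z$ projects onto the whole circle if $u_3=0$. By Lemma \ref{closed}, $C:=\conv Z+K$ is closed and $N_C(\R^3)=(0^+C)^0$. However, each point of the unbounded set $Z$ is the endpoint of an exposed half-line of $C$, so $C$ is not Motzkin decomposable. Spirals of this kind are familiar in convexity, and no novelty is claimed for the set itself. The argument in \cite{MP} treats $N_C^{-1}(S^{n-1})$ as compact, whereas by (\ref{bdP}) the nonempty faces $F_C(u)$ with $u\in\rbd(0^+C)^0$ are unbounded.
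\end{remark}

The criterion in \cite[Proposition 11]{MP} asks that all normals occur on one compact set. It is enough to control a dense set of boundary normals.

\begin{proposition}\label{boundary}
A nonempty closed convex set $C\subseteq\R^n$ is Motzkin decomposable if and only if $\rbd(0^+C)^0\subseteq\cl N_C(S)$ for some bounded set $S$.
\end{proposition}

\begin{proof}
Put $K:=0^+C$ and $P:=K^0$. If $C=C_0+K$ with $C_0$ compact, every $u\in P$ is normal to $C$ at the points of $F_{C_0}(u)$. Thus $N_C(C_0)=P$.

For the converse we may assume that $C$ is line-free. Take $r$ with $S\subseteq r\B$. Since $N_C(r\B)$ is closed, it contains $\bd P$. Let $u\in\inte P$ and $x\in F_C(u)$. If $x\notin P$, then $u+tx\in\bd P$ for some $t>0$, so $u+tx\in N_C(b)$ with $\|b\|\leq r$. Adding the inequalities $\langle u+tx,x-b\rangle\leq0$ and $\langle u,b-x\rangle\leq0$ yields $\|x\|^2\leq\langle x,b\rangle$, whence $\|x\|\leq r$. Therefore
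\[
\emptyset\neq F_C(u)\subseteq r\B\cup(C\cap P)\qquad\text{for all }u\in\inte P.
\]
The set $C\cap P$ is bounded, as $K\cap P=\{0\}$. Hence all these faces lie in one compact convex set $C_0\subseteq C$, and $\sigma_C=\sigma_{C_0}$ on $\inte P$. As $\sigma_C$ is l.s.c.\ and $\sigma_{C_0}$ is continuous, $\sigma_C\leq\sigma_{C_0}$ on $P$. This means $\sigma_C\leq\sigma_{C_0+K}$, so $C=C_0+K$.
\end{proof}

\begin{theorem}\label{motzkin}
For a nearly convex $F_\sigma$ cone $G\subseteq\R^n$, the following are equivalent:
\begin{enumerate}
\item Every closed convex set with total normal cone $G$ is Motzkin decomposable.
\item $G$ is a subspace, or $G$ is closed and $\dim\spn G\leq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If 2 holds, then $\rbd G$ is empty, $\{0\}$, or the union of two half-lines contained in $G$. Proposition \ref{boundary} then applies with a finite set $S$.

Assume 1. By Theorem \ref{cones} and the first paragraph of the preceding proof, $G$ is closed. If 2 fails, we may assume that $G\neq\R^n$ spans $\R^n$ and $n\geq3$. The compact set $E=\bd G\cap S^{n-1}$ disconnects the sphere, so it is infinite and has an accumulation point $u_*$. Apply Lemma \ref{construction} with $m=0$, $Q=\{0\}$, $Y=\emptyset$ and
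\[
E_j:=\{u_*\}\cup\{u\in E:\|u-u_*\|\geq1/j\}.
\]
For each $j$ there is $u\in E\setminus E_j$. The nonempty line-free face $F_C(u)$ contains an extreme point of $C$, which belongs to $Z_i\cap F_D(u)$ for some $i$. By (\ref{meet}), $i>j$, so this point has norm greater than $j$. Thus $\ext C$ is unbounded, contrary to 1.
\end{proof}

In particular, the sufficiency parts of \cite[Corollaries 15 and 16]{MP} also fail.

\begin{corollary}
For $n\geq2$ there is a $1$-Lipschitz convex function $f:\R^n\to\R$, with recession function $\|\cdot\|$ and $\partial f(\R^n)=\B$, which is not Motzkin decomposable.
\end{corollary}

\begin{proof}
Apply Theorem \ref{motzkin} to $G=\R_+(\B\times\{-1\})$ and argue as in Corollary \ref{ranges}. Here $0^+\epi f=G^0=\epi\|\cdot\|$, which gives $f(x+y)\leq f(x)+\|y\|$ for all $x,y$.
\end{proof}

\section{Sums and total normal cones of generalized Minkowski sets}

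We first extend the structure theorem of \cite{MP} to sums which need not be direct, and then characterize generalized Minkowski sets through their normals. ``Almost every'' refers to the invariant probability measure on the orthogonal group $O(n)$ or on a Grassmannian.

\begin{theorem}\label{sums}
Let $A,B\subseteq\R^n$ be generalized Minkowski sets. The following are equivalent:
\begin{enumerate}
\item $A+\rho B$ is a generalized Minkowski set for almost every $\rho\in O(n)$.
\item $\dim\lin A+\dim\lin B\neq n-1$, or both $0^+A$ and $0^+B$ are subspaces.
\end{enumerate}
If 2 fails, then $A+\rho B$ is a closed half-space for all $\rho$ in a nonempty open set.
\end{theorem}

Taking for $B$ a subspace gives the next result. It shows that the parabola and line of \cite[Remark 4.1]{MP} represent the only dimension in which failure can have positive measure.

\begin{corollary}\label{subspaces}
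Let $C_0\subseteq\R^n$ be an unbounded Minkowski set and $0\leq j\leq n$. Then $C_0+L$ is generalized Minkowski for almost every $j$-dimensional subspace $L$ if and only if $j\neq n-1$.
\end{corollary}

\begin{remark}
The word ``almost'' is needed for every $1\leq j\leq n-2$. The set $\{x:x_2\geq x_1^2,\ |x_i|\leq1\text{ for }i\geq3\}$ is Minkowski. Its sum with the span of $e_1$ and the $e_i$ with $3\leq i\leq j+1$ is $\{x:x_2\geq0,\ |x_i|\leq1\text{ for }i\geq j+2\}$, which has half-flat faces.
\end{remark}

The proof of Theorem \ref{sums} rests on three lemmas. Part 1 of the first already contains the ``if'' part of \cite[Theorem 19]{MP}, whose hypothesis makes $\pi$ injective on all of $\aff A$.

\begin{lemma}\label{det}
Let $A\subseteq\R^n$ be a Minkowski set.
\begin{enumerate}
\item Let $L$ be a subspace with $L\cap0^+A=\{0\}$, and $\pi$ the orthogonal projection onto $L^\perp$. If $\pi$ is injective on $A\cap\pi^{-1}(R)$ for every one-dimensional face $R$ of $\pi A$, then $\pi A$ is Minkowski and $A+L$ is generalized Minkowski.
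\item If $B$ is Minkowski and $0^+A\cap(-0^+B)=\{0\}$, then $A+B$ is Minkowski.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If a half-line $R$ were a face of $\pi A$, then $A\cap\pi^{-1}(R)$ would be a face of $A$ affinely isomorphic to $R$. Now use Remarks \ref{klee} and \ref{proj}.

2. By \cite[Corollary 9.1.2]{R70}, $A+B$ is closed with recession cone $0^+A+0^+B$, and this cone is line-free. Suppose that a half-line $R$ is a face of $A+B$. Then
\[
F_1:=\{a\in A:(a+B)\cap R\neq\emptyset\},\qquad F_2:=\{b\in B:(A+b)\cap R\neq\emptyset\}
\]
are faces of $A$ and $B$. If $a+b$ and $a'+b'$ lie in $R$, so does $a+b'$, since $a+b'$ and $a'+b$ have the same midpoint as these two points. Hence $F_1+F_2=R$. One of $F_1,F_2$ is thus an unbounded closed convex subset of a translate of $R$, that is, a half-line. This is a contradiction.
\end{proof}

The next fact is known in spherical integral geometry (cf.\ \cite[Section 6.5]{SW}). We include a short proof.

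\begin{lemma}\label{touch}
Let $K_1,K_2\subseteq\R^n$, $n\geq2$, be closed convex cones. For almost every $\rho\in O(n)$, one has $K_1\cap(-\rho K_2)=\{0\}$ or $K_1+\rho K_2=\R^n$.
\end{lemma}

\begin{proof}
Let $T_i$ be the set of orthonormal pairs $(k,u)\in K_i\times K_i^0$. For such a pair and $s,t\in[1,2]$, the metric projections of $sk+tu$ onto $K_i$ and $K_i^0$ are $sk$ and $tu$. Hence $T_i\times[1,2]^2$ is a Lipschitz image of a bounded subset of $\R^n$, and its $\delta$-separated subsets have $O(\delta^{-n})$ elements as $\delta\to0$. Therefore $T_i$ is covered by $O(\delta^{2-n})$ balls of radius $\delta$ centred in $T_i$.

If both alternatives fail, there are unit vectors $k\in K_1\cap(-\rho K_2)$ and $u\in K_1^0\cap\rho K_2^0$, necessarily orthogonal. So $\rho$ maps some pair $(-k',u')$ with $(k',u')\in T_2$ into $T_1$. The group $O(n)$ acts transitively and isometrically on the $(2n-3)$-dimensional manifold of orthonormal pairs. Thus the maps taking a given pair to within $2\delta$ of another have measure $O(\delta^{2n-3})$. The exceptional set has outer measure $O(\delta^{2(2-n)+2n-3})=O(\delta)$, and is therefore null.
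\end{proof}

We shall use the following theorem of Zalgaller \cite{Zal}, which extends a result of Ewald, Larman and Rogers \cite{ELR} (see \cite[Section 2.3]{Sch}). \emph{If $D\subseteq\R^d$ is a compact convex set with interior points and $1\leq j\leq d-2$, then, for almost every $j$-dimensional subspace $L$, no translate of $L$ lying in a supporting hyperplane of $D$ contains two points of $D$.}

\begin{lemma}\label{sharp}
Let $A\subseteq\R^d$ be a nonempty closed convex set and $0\leq j\leq d-2$. For almost every $j$-dimensional subspace $L$, the projection onto $L^\perp$ is injective on $F_A(u)$ for every unit vector $u\in L^\perp$.
\end{lemma}

\begin{proof}
Suppose that $a\neq a'$ lie in $F_A(u)$ and $a-a'\in L\subseteq u^\perp$; in particular $j\geq1$. For a large integer $r$, the points $a+u$ and $a'+u$ belong to $F_{D_r}(u)$, where $D_r:=(A\cap r\B)+\B$. Hence $L$ is exceptional in Zalgaller's theorem for one of the countably many sets $D_r$.
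\end{proof}

\begin{proof}[Proof of Theorem \ref{sums}]
Write $K_A,K_B$ for the recession cones and $L_A,L_B$ for the linealities. Put $V_A:=L_A^\perp$, $V_B:=L_B^\perp$ and $l:=\dim L_A+\dim L_B$. The roles of $A$ and $B$ can be exchanged, since $A+\rho B=\rho(B+\rho^{-1}A)$ and inversion preserves the measure.

\smallskip\noindent[2 $\Rightarrow$ 1] If $K_A$ and $K_B$ are subspaces, each $A+\rho B$ is the sum of a compact convex set and a subspace, and so is generalized Minkowski. This covers $n=1$. Let then $n\geq2$ and $l\neq n-1$. If $K_A+\rho K_B=\R^n$, then $A+\rho B=\R^n$, which is generalized Minkowski. By Lemma \ref{touch}, we need only consider those $\rho$ with
\begin{equation}\label{opp}
K_A\cap(-\rho K_B)=\{0\}.
\end{equation}
For them, $L:=L_A+\rho L_B$ has dimension $l$. If $l=n$, the sum is again $\R^n$, so we assume $l\leq n-2$. Let $\pi$ be the orthogonal projection onto $L^\perp$.

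Suppose that $k_1\in K_A$, $k_2\in\rho K_B$ and $k_1+k_2=a+b$, with $a\in L_A$ and $b\in\rho L_B$. Then $k_1-a=-(k_2-b)$, so $k_1=a$ and $k_2=b$ by (\ref{opp}). This shows that
\begin{equation}\label{three}
L\cap K_A=L_A,\qquad L\cap\rho K_B=\rho L_B,\qquad\pi K_A\cap(-\pi\rho K_B)=\{0\}.
\end{equation}

We claim that $\pi A$ is Minkowski for almost all these $\rho$. Work in $V_A$, with the Minkowski set $A_0:=A\cap V_A$ and the subspace $L':=L\cap V_A$. The orthogonal complement of $L'$ in $V_A$ is $L^\perp$, and $\pi A=\pi A_0$. Moreover, $L'\cap0^+A_0=\{0\}$ by (\ref{three}), and $\dim L'=\dim L_B\leq\dim V_A-2$. On the set of all $\rho$ with $L_A\cap\rho L_B=\{0\}$, the map $\rho\mapsto L'$ commutes with the left action of the orthogonal group of $V_A$. It therefore carries the measure of $O(n)$ to an invariant measure on the Grassmannian. Hence the conclusion of Lemma \ref{sharp} holds for $A_0$ and $L'$, for almost every $\rho$ under consideration. By Remark \ref{proj}, the preimage in $A_0$ of a one-dimensional face of $\pi A_0$ lies in $F_{A_0}(u)$ for some unit vector $u\in L^\perp$. The claim now follows from Lemma \ref{det}(1).

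By symmetry, $\pi\rho B$ is also Minkowski for almost all these $\rho$. By (\ref{three}), Remark \ref{proj} and Lemma \ref{det}(2), so is $\pi A+\pi\rho B$. Thus $A+\rho B=\pi A+\pi\rho B+L$ is generalized Minkowski.

\smallskip\noindent[1 $\Rightarrow$ 2] A half-space is a half-flat, so it suffices to prove the last assertion. Let $l=n-1$ and, say, $K_A\neq L_A$. Both $V_A$ and $V_B$ are nonzero, so there are unit vectors $u_A\in\ri K_A^0$ and $u_B\in\ri K_B^0$. Since $\dim V_B=\dim L_A+1$, we can choose $\rho_0\in O(n)$ with $\rho_0u_B=u_A$ and $\rho_0V_B=\R u_A+L_A$. Then $V_A+\rho_0V_B=\R^n$ and $V_A\cap\rho_0V_B=\R u_A$. For $\rho$ near $\rho_0$, the intersection $V_A\cap\rho V_B$ is therefore a line, spanned by a unit vector
\[
u\in\ri K_A^0\cap\rho(\ri K_B^0).
\]
The set $A+\rho B$ is invariant under $L_A+\rho L_B=u^\perp$. On it, $\langle u,\cdot\rangle$ attains a maximum by (\ref{sandwich}) and is unbounded below by (\ref{bdP}). It is thus a closed half-space.
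\end{proof}

We turn to total normal cones.

\begin{definition}
Let $H$ be an affine variety, identified with $\R^p$ by affine coordinates. For $p\geq3$, a \emph{d.c.\ surface of codimension two} is, up to a permutation of the coordinates, the graph of a map $\R^{p-2}\to\R^2$ whose components are differences of finite convex functions. A set is \emph{thin in $H$} if it is covered by countably many such surfaces. For $p=2$ thin means at most countable, and for $p\leq1$ it means empty.
\end{definition}

Zaj\'{\i}\v{c}ek's theorem \cite{Za} (see also \cite[Theorem Z]{Pa}) states that \emph{$X$ is thin in $H$ if and only if there is a convex function $g:H\to\R$ with $\dim\partial g(x)\geq2$ for all $x\in X$}; the cases $p\leq2$ are classical. In particular, thinness does not depend on the coordinates. Countable unions of thin sets are thin, and a nonempty thin set has Hausdorff dimension at most $p-2$.

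\begin{theorem}\label{gMcones}
For a cone $G\subseteq\R^n$, the following are equivalent:
\begin{enumerate}
\item $G$ is the total normal cone of a generalized Minkowski set.
\item $G$ is a nearly convex $F_\sigma$ set and $G^b$ is thin in $\spn G$.
\end{enumerate}
\end{theorem}

\begin{corollary}
A nonempty closed convex set $C\subseteq\R^n$ is generalized Minkowski if and only if $N_F(\R^n)^b$ is thin in $(\lin C)^\perp$ for every nonempty face $F$ of $C$.
\end{corollary}

\begin{proof}
All nonempty faces have lineality $\lin C$. Necessity thus follows from Remark \ref{klee} and Theorem \ref{gMcones}. If $C$ is not generalized Minkowski, it has a half-flat face $F$. Then $N_F(\R^n)^b$ is a hyperplane of $(\lin C)^\perp$, which is not thin.
\end{proof}

For the proof of Theorem \ref{gMcones} we need a homogeneous form of Zaj\'{\i}\v{c}ek's theorem.

\begin{lemma}\label{thin}
For a cone $X\subseteq\R^n$, $n\geq2$, the following are equivalent:
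\begin{enumerate}
\item $X$ is thin in $\R^n$.
\item $X\cap H$ is thin in $H$ for every hyperplane $H$ missing the origin.
\item $X\setminus\{0\}\subseteq\bigcup_j\R_+X_j$ for countably many sets $X_j$, each thin in a hyperplane $H_j$ missing the origin.
\item There is a compact convex set $Q$ with $\dim F_Q(u)\geq2$ for all $u\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with 1 $\Rightarrow$ 2. For a finite convex function $g$, the set
\[
U_g(x):=\{v:g'(x;v)+g'(x;-v)=0\}=(\partial g(x)-\partial g(x))^\perp
\]
is a subspace of codimension $\dim\partial g(x)$. Choose $g$ with $\dim U_g(x)\leq n-2$ on $X$, and put $h(x):=\int_1^2g(tx)\,dt$. By dominated convergence, $h'(x;v)=\int_1^2t\,g'(tx;v)\,dt$. Since $g'(y;v)+g'(y;-v)\geq0$, we have $v\in U_h(x)$ if and only if $v\in U_g(tx)$ for almost every $t\in[1,2]$.

Let $u\in X\cap H$. Applying this observation to a basis of $U_h(u)$ gives $\dim U_h(u)\leq n-2$. It also gives $u\in U_h(u)$, since the convex function $t\mapsto g(tu)$ is differentiable almost everywhere. As $u\notin H-H$, the subspace $U_h(u)\cap(H-H)$ has codimension at least two in $H-H$. Thus $\dim\partial(h|_H)(u)\geq2$, and 2 follows.

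For 2 $\Rightarrow$ 3, use the hyperplanes $x_i=\pm1$.

For 3 $\Rightarrow$ 4, we may assume that each $X_j$ is nonempty and bounded. Take a convex $g_j:H_j\to\R$ with $\dim\partial g_j\geq2$ on $X_j$. Let $Q_j$ be the closed convex hull of those $q\in\R^n$ for which $\langle q,\cdot\rangle\leq g_j$ on $H_j$, with equality at some point of $X_j$. The map $q\mapsto\langle q,\cdot\rangle|_{H_j}$ is a linear isomorphism onto the affine functions on $H_j$, and $g_j$ and its subgradients are bounded on $X_j$. Hence $Q_j$ is compact, and $F_{Q_j}(u)$ contains an affine copy of $\partial g_j(u)$ for $u\in X_j$. Choose $\varepsilon_j>0$ with $\varepsilon_jQ_j\subseteq2^{-j}\B$, and put $Q:=\B+\sum_j\varepsilon_jQ_j$. Then $F_Q(u)$ contains a translate of $\varepsilon_jF_{Q_j}(u)$ for each $j$, and $F_Q(0)=Q$ has dimension $n$. This proves 4.

For 4 $\Rightarrow$ 1, apply Zaj\'{\i}\v{c}ek's theorem to $\sigma_Q$.
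\end{proof}

\begin{proof}[Proof of Theorem \ref{gMcones}]
By Remark \ref{slice} we may assume that $G$ spans $\R^n$.

\smallskip\noindent[1 $\Rightarrow$ 2] Let $C$ be a Minkowski set with total normal cone $G$. In view of Theorem \ref{cones}, only thinness has to be proved. For $u\in G^b$, the line-free face $F_C(u)$ is unbounded by (\ref{bdP}) and is not a half-line. So it has dimension at least two. For large integers $j$, the same is true of
\[
\partial\sigma_{C\cap j\B}(u)=F_C(u)\cap j\B.
\]
By Zaj\'{\i}\v{c}ek's theorem, $G^b$ is a countable union of thin sets.

\smallskip\noindent[2 $\Rightarrow$ 1] If $G=\R^n$, take $C=\{0\}$. Otherwise $G^b$ is a cone. Being nonempty and thin, it forces $n\geq2$. Lemma \ref{thin} provides a set $Q$ for which Lemma \ref{construction} applies with $m=2$ and $Y=\emptyset$.
\end{proof}

\begin{corollary}
A set $R\subseteq\R^n$ equals $\partial f(\R^n)$ for some generalized Minkowski function $f$ if and only if $R$ is a nearly convex $F_\sigma$ set with more than one point and $R^b$ is thin in $\aff R$.
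\end{corollary}

\begin{proof}
For sufficiency, the cone $G:=\R_+(R\times\{-1\})$ has boundary part $\{0\}\cup\R_+(R^b\times\{-1\})$, which is thin in $\spn G$ by Lemma \ref{thin}. Use Theorem \ref{gMcones} in the proof of Corollary \ref{ranges}.

For necessity, let $G$ be the total normal cone of $\epi f$, and let $H:=\spn G\cap(\R^n\times\{-1\})$. The last coordinate is nonpositive on $G$ and not identically zero, so it is negative on $\ri\cl G$. Hence $H$ meets $\ri\cl G$, which gives $H=\aff R\times\{-1\}$ and $G^b\cap H=R^b\times\{-1\}$. Also $0\in G^b$, so thinness yields $\dim\spn G\geq2$, that is, $\dim\aff R\geq1$. Lemma \ref{thin} and Corollary \ref{ranges} complete the proof.
\end{proof}

\section{Pareto like sets and the absence of exceptional subspaces}

The \emph{Pareto like set} of $C$ is
\[
M(C):=\{x\in C:(x-0^+C)\cap C\subseteq x+0^+C\}.
\]
Under a dimension assumption, \cite[Theorem 24]{MP} deduces the generalized Minkowski property from $M(C)=\rbd C$. After passing to $\aff C$, that result is the case $L=\lin C$ of the implication 1 $\Rightarrow$ 3 below. Nothing is lost by excluding the case where $0^+C$ is a subspace, for then $M(C)=C\neq\rbd C$. The equivalence 1 $\Leftrightarrow$ 2 is essentially the known description of sets without boundary rays (cf.\ \cite{GK,MP2}).

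\begin{theorem}
Let $C\subseteq\R^n$ be a closed convex set with interior points such that $0^+C$ is not a subspace and $\dim(\lin C)^\perp\geq2$. The following are equivalent:
\begin{enumerate}
\item $M(C)=\bd C$.
\item $N_C(\R^n)^b=\{0\}$.
\item $C+L$ is generalized Minkowski for every subspace $L$ of codimension at least two with $L\cap0^+C=\lin C$.
\item Every closed convex set with the same total normal cone as $C$ is generalized Minkowski.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K:=0^+C$ and $G:=N_C(\R^n)$. By (\ref{bdP}), $0\in G^b$.

\smallskip\noindent[1 $\Leftrightarrow$ 2] A point $x\in C$ is outside $M(C)$ exactly when $x-k\in C$ for some $k\in K\setminus\lin C$. In particular $M(C)\subseteq\bd C$. If this happens at a boundary point $x$, any nonzero $u\in N_C(x)$ satisfies $\langle u,k\rangle=0$, so $u\in G^b$. Conversely, let $0\neq u\in G^b$, take $x\in F_C(u)$, and take $k$ as in (\ref{bdP}). Then $x+k\in\bd C\setminus M(C)$.

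\smallskip\noindent[2 $\Rightarrow$ 3] We use Remark \ref{proj}. A half-line face of $\pi C$ would have a direction $\pi k$ with $k\in K\setminus\lin C$, and would lie in $\pi F_C(u)$ for a unit vector $u\in L^\perp$. Then $u\in G$ and $\langle u,k\rangle=0$, so $u\in G^b$, contrary to 2.

\smallskip\noindent[3 $\Rightarrow$ 2] Suppose that $0\neq u\in G^b$. Take $k$ as in (\ref{bdP}) and $v\in\ri K^0$. Since $\langle v,k\rangle<0=\langle u,k\rangle$, the subspace $L:=\{u,v\}^\perp$ has codimension two. By (\ref{bdP}), $L\cap K=\lin C$. The face $F_{\pi C}(u)$ of the closed line-free planar set $\pi C$ is nonempty, lies in a line and recedes in the direction $\pi k\neq0$. It is a half-line, contrary to 3.

\smallskip\noindent[2 $\Rightarrow$ 4] The proof of 2 $\Rightarrow$ 3 applies to any closed convex set with total normal cone $G$, since such a set has recession cone $K$. Take $L=\lin C$.

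\smallskip\noindent[4 $\Rightarrow$ 2] We may assume that $G$ spans $\R^n$. Suppose that $G^b$ contains a unit vector $u$. Lemma \ref{construction}, with $m=0$, $Q=\{0\}$ and $Y=\{u\}$, gives a line-free closed convex set $C'$ with total normal cone $G$ and
\[
F_{C'}(u)=F_D(u)=u+(K\cap u^\perp).
\]
This face is unbounded and has only one extreme point. By Remark \ref{klee}, $C'$ is not a Minkowski set, contrary to 4.
\end{proof}

\end{document}
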